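# On the Limits of Width for Neural Networks: A Second Phase Transition at Width $N^2$

Claude

*Autonomous unpublished manuscript*

## Abstract

A network with at least as many neurons as samples has no sub-optimal basin, but is that enough for noisy gradient descent? We prove that quadratically more neurons are needed. We consider Langevin dynamics on the unregularized loss of a 1-hidden-layer network with $m\ge N$ neurons, $N$ scalar samples and bounded hidden weights. The results cover sine networks on a grid and a class of odd analytic activations. If $m>N^2$, the dynamics fits all labels up to thermal noise. If $m<N^2$, the hidden weights collapse to zero, even when training starts at a global minimum, and the outputs approach a fixed subspace of dimension $\lfloor\sqrt m\rfloor+1$. The width needed to fit the data therefore lies between $(N-1)^2$ and $N^2+1$. We also give a 2-hidden-layer network without bad basins for which no width of the last layer suffices.

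## 1 Introduction

Li, Ding and Sun [1] proved that sub-optimal basins disappear once the last hidden layer has $N$ neurons, where $N$ is the number of samples. Their proof rests on *Property PT*: every non-optimal point can be perturbed, by an arbitrarily small amount, to a point from which a strictly decreasing path leads to the global infimum. For their analytic activations this holds because the hidden weights with rank-deficient features form a null set.

How far can this be pushed? The natural next step is a guarantee for an algorithm that keeps perturbing and descending, namely noisy gradient descent. Appendix A of [1] records the view that noise can escape the flat local minima that remain. It also suggests that a convergence analysis should be possible for any wide network.

We show that such a guarantee fails at width $N$, and at every width below $(N-1)^2$. Persistent noise drives the network *toward* the null set that a single perturbation avoids. Does more width remove this effect? It does, through a second phase transition at width $N^2$.

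### 1.1 Main Contributions

All networks in our negative results have Property PT and no bad basins. Every theorem holds for all labels, all positive temperatures and all initial points.

- Noisy gradient descent fits the data whenever the inverse square root of the feature Gram determinant is integrable (Theorem 1). For our 1-hidden-layer networks, this holds if $m>N^2$ (Theorem 2).
- If $N\le m<N^2$, the hidden weights tend to zero and only $\lfloor\sqrt m\rfloor+1$ features survive (Theorem 3).
- Almost surely, a width-$m$ network is asymptotically no better than the best network of width $(1+o(1))\sqrt m$ (Theorem 4).
- With a narrow first layer, which [1] allows, an arbitrarily wide last layer can be worth at most 30 neurons (Theorem 5).

### 1.2 Paper Organization and Notation

Section 2 discusses earlier work and Section 3 states the theorems. Section 4 explains the idea, and Sections 5 and 6 contain the proofs. Section 7 concludes.

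We write $|\cdot|$ for the Euclidean norm and $\ell_j=2j-1$, so that $\ell_1+\dots+\ell_j=j^2$. Constants $C$ may change from line to line. They never depend on time or on the point in parameter space.

## 2 Related Works and Discussions

**Landscapes of wide networks.** Under suitable assumptions, width $N$ removes bad basins [1] and spurious valleys [2, 3]. Flat sub-optimal local minima can persist at any width [4, 5]. The obstruction found here is different, since it also removes the network from global minima.

**Convergence of noisy training.** Guarantees are known in the mean-field regime [6] and the lazy regime [7]. Tsipory et al. [8] give sufficient conditions on width and temperature in the presence of weight decay. Fornasier, Sun and Ward [9] allow a non-integrable Gibbs measure, but assume Polyak–Łojasiewicz conditions. We know of no earlier matching upper and lower bounds on the width needed by unregularized Langevin dynamics.

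**Simplification by noise.** Noise can merge or remove neurons [10, 11]. At low temperature, it moves the parameters along the set of minimizers and favors singular ones [12, 13, 14]. Closest in spirit are Portilheiro et al. [15], who study an entropic simplicity bias arising from symmetries. They compare unregularized Langevin dynamics with a Gibbs law that has a time-dependent effective weight decay. Our measure $\mu_t$ is of that form.

**Borrowed ideas.** The exponent $\kappa$ in Section 6 is twice the learning coefficient computed by Aoyagi and Watanabe [16] for tanh networks at the zero function. So the appearance of $\sqrt m$ in a *volume* calculation is due to them. Our contribution is to prove that the non-stationary dynamics obeys this exponent from every start, and to deduce the width threshold. We rederive the volume bounds that we need. The Gaussian-weighted energy method of Lemma 1 comes from [17, 18], and our pivots are the classical Leja ordering.

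## 3 Settings and Main Theorems

We use the scalar model of [1, Section 3.2]. For inputs and labels $x,y\in\mathbb R^N$ with $N\ge2$, let
$$f(\theta)=\sum_{i=1}^m v_i\,\sigma(w_ix)=Z(w)^\top v,\qquad E(\theta)=|f(\theta)-y|^2 .$$
Here $Z(w)\in\mathbb R^{m\times N}$, and $\theta=(v,w)$ ranges over $\Theta=\mathbb R^m\times[-b,b]^m$. *Noisy gradient descent* at temperature $T>0$ is the diffusion
$$d\theta_t=-\nabla E(\theta_t)\,dt+\sqrt{2T}\,dB_t,$$
with each $w_i$ reflected at $\pm b$.

**Assumption 1.** One of the following holds.

- **(A1)** $\sigma=\sin$, $x_n=2n-1$ and $0<b<\pi/2$.
- **(A2)** $\sigma$ is odd and analytic, with $\sigma^{(\ell_j)}(0)\ne0$ for $j\le N$. The numbers $|x_n|$ are distinct and non-zero. Finally $0<b\le b_0$, where $b_0\le1$ is a sufficiently small constant depending only on $\sigma$ and $x$.

Case (A2) includes $\tanh$ and $\arctan$. In case (A1), $\pi/2$ is the Nyquist frequency of the grid, so the bound on $w$ is mild. For $b$ close to $\pi/2$, it allows the $N$ frequencies $\ell_j\pi/(4N)$, whose features are orthogonal.

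These activations satisfy Assumption 2 of [1]. If $m\ge N$, then $Z(w)$ has rank $N$ for almost all $w$, by Lemma 2(d) below. From such a point, moving $v$ straight to an interpolating solution decreases the loss strictly to zero. Hence $E$ has Property PT on $\Theta$ and, by the argument of [1, Proposition 1], no bad basins.

### 3.1 Positive Results

The first theorem replaces the condition "$\det Z^\top Z\neq0$ almost everywhere" of [1] by a quantitative one. It applies at any depth.

**Theorem 1.** *Let $f=Z(w)^\top v$, where $Z$ is any smooth $m\times N$ matrix function of hidden weights $w$ in a compact box. Suppose that $\int\det(Z^\top Z)^{-1/2}dw<\infty$. Then the law of $f(\theta_t)$ converges in total variation to $\mathcal N(y,\frac T2I)$. In particular, $E(\theta_t)$ converges in law to $\frac T2\chi^2_N$.*

**Theorem 2.** *Under Assumption 1, the hypothesis of Theorem 1 holds whenever $m>N^2$.*

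### 3.2 Negative Results

Let $\mathcal P_k\subseteq\mathbb R^N$ be the span of the entrywise powers $x,x^3,\dots,x^{2k-1}$.

**Theorem 3.** *Suppose that Assumption 1 holds and $N\le m<N^2$. Put $k=\lfloor\sqrt m\rfloor+1$. Then, as $t\to\infty$,*
$$w_t\to0\quad\text{and}\quad \operatorname{dist}(f(\theta_t),\mathcal P_k)\to0\qquad\text{in probability.}$$

The loss is thus asymptotically at least $\operatorname{dist}(y,\mathcal P_k)^2$, however small $T$ is. If $m<(N-1)^2$, this floor is positive for all labels outside a proper subspace.

Call a width *sufficient* if $\lim_{T\to0}\liminf_{t\to\infty}\mathbb P(E(\theta_t)<\varepsilon)=1$ for all labels, initial points and $\varepsilon>0$. Let $m^*$ be the least width from which on all widths are sufficient. Theorems 1–3 locate it.

**Corollary 1.** *Under Assumption 1 with $N\ge3$, we have $(N-1)^2\le m^*\le N^2+1$.*

Could the network still fit the data at rare late times? The next theorem limits this too. Let $E_J^*$ be the infimum of the loss over networks of the same form with $J$ neurons in the last hidden layer.

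**Theorem 4.** *Suppose that Assumption 1 holds and $m\ge N$. Put $J=\lceil\sqrt m+6m^{1/4}+26\rceil$. Then $\liminf_{t\to\infty}E(\theta_t)\ge E_J^*$ almost surely.*

**Example 1.** In case (A1), let $y$ be the $L$-th unit vector, where $L=\lceil N/2\rceil$. The output of a $J$-neuron network extends to a sequence in a shift-invariant space of dimension at most $2J$. The orthogonal projection onto the restriction of this space to $\{1,\dots,L\}$ has a diagonal entry at most $2J/L$. Shifting that coordinate to position $L$ gives $f_L^2\le(2J/L)|f|^2$, so $E_J^*\ge1-4J/N$. Thus for $m=o(N^2)$, the long-run loss is at least $1-o(1)$ times that of the zero network.

Finally, [1] places no condition on the widths of earlier layers. For noisy gradient descent, some condition is necessary.

**Theorem 5.** *Let $\sigma(z)=\sum_{j\le N}c_jz^{\ell_j}$ with all $c_j\ne0$, and let the $|x_n|$ be distinct and non-zero. Consider*
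$$f=\sum_{i=1}^m v_i\,\sigma\big(w_i\tanh(ax)\big),\qquad (a,w)\in[-1,1]^{m+1},$$
*with all parameters trained. For every $m\ge N$, we have $\liminf_{t\to\infty}E(\theta_t)\ge E^*_{30}$ almost surely. If $N\ge62$, then $E_{30}^*>0$ for almost all $y$.*

| Network | Width | Bad basins | Noisy gradient descent |
|---|---|---|---|
| Assumption 1 | $N\le m<(N-1)^2$ | none | fails for almost all labels |
| Assumption 1 | $(N-1)^2\le m\le N^2$ | none | fitting not decided here |
| Assumption 1 | $m>N^2$ | none | fits all labels |
| Theorem 5, $N\ge62$ | every $m\ge N$ | none | fails for almost all labels |

*Table 1: Summary of the results for $N\ge3$.*

## 4 Main Idea and Proof Sketch

At time $t$, the output weights have diffused to size $R\approx\sqrt t$. Keeping the loss bounded constrains the $N$ moments $\sum_iv_iw_i^{\ell_j}$. Shrinking all hidden weights by a factor $s$ multiplies their volume by $s^m$, but it relaxes the $j$-th constraint by $s^{-\ell_j}$. The net factor is $s^{m-N^2}$, so noise favors shrinking when $m<N^2$. The $j$-th constraint becomes void once $Rs^{\ell_j}\ll1$. The gain therefore stops when about $\sqrt m$ constraints remain.

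This count is only a heuristic. There is no stationary law, and $v$ relaxes no faster than it grows, so the process might stay in a region of small volume. The proof excludes this in three steps.

**Step 1.** A spectral inequality bounds the probability of every set in terms of its volume (Lemma 1). With the flat directions of the last layer, this already gives the positive results.

**Step 2.** For $m<N^2$, non-collapsed states can be transported to regions of much larger volume while $v$ moves by only a small fraction of $R$ (Proposition 1).

**Step 3.** Near collapse, an explicit vector field gives the spectral inequality with the exponent predicted by the count (Proposition 2).

## 5 Formal Proof of Positive Results

### 5.1 Proof of Theorem 1 (Step 1)

Rescale time by $T$, and put $U=E/T$ and $d\mu=e^{-U}dv\,dw$. We use two standard facts. The reflected equation has a unique solution [19], which does not explode because the drift of $v$ grows at most linearly. Its semigroup is self-adjoint on $L^2(\mu)$, with Dirichlet form the closure of $\int|\nabla g|^2d\mu$ on $C_c^1(\Theta)$ [20]. Test functions need not vanish on $\partial\Theta$.

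By Girsanov's theorem, $\theta_1$ has a density. Its law is therefore a countable mixture of laws with bounded, compactly supported densities. All our conclusions pass to such mixtures. So we assume that the density $p_t$ of $\theta_t$ with respect to $\mu$ is bounded and compactly supported at $t=1$. Define
$$R=\sqrt t,\qquad d\mu_t=e^{-|v|^2/4t}d\mu,\qquad Q_t(g)=\int\Big(4t|\nabla g|^2+\frac{|v|^2}{4t}g^2\Big)d\mu .$$

**Lemma 1.** *Let $d\ge0$, and suppose that $Q_t(g)\ge d\int g^2d\mu$ for all $g\in C^1_c(\Theta)$ and all large $t$. Then for all large $t$ and all Borel sets $S$,*
$$G(t):=\int p_t^2e^{|v|^2/4t}d\mu\le CR^{-d},\qquad \mathbb P(\theta_t\in S)^2\le CR^{-d}\mu_t(S).$$

**Proof.** Let $\zeta=\min(|v|,L)^2/8t$, a bounded Lipschitz function, and let $g=p_te^{\zeta}$. Then
$$\frac d{dt}\int g^2d\mu=-2\int|\nabla g|^2d\mu+2\int(|\nabla\zeta|^2+\partial_t\zeta)g^2d\mu,$$
and $|\nabla\zeta|^2+\partial_t\zeta\le-\min(|v|,L)^2/16t^2$. Integrate in time and let $L\to\infty$. Fatou's lemma gives
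$$G(t_2)+\int_{t_1}^{t_2}Q_t\big(p_te^{|v|^2/8t}\big)\frac{dt}{2t}\le G(t_1)<\infty .$$
The hypothesis extends to these functions by density. Hence $t^{d/2}G(t)$ is eventually non-increasing. The second bound follows by Cauchy–Schwarz. $\square$

We verify the hypothesis with vector fields. Write $\operatorname{div}_\mu X=\operatorname{div}X-X\cdot\nabla U$. If $X$ never points out of $\Theta$, integration by parts gives $\int g^2\operatorname{div}_\mu X\,d\mu\le-2\int gX\cdot\nabla g\,d\mu$. Therefore
$$Q_t(g)\ge\int\Big(\operatorname{div}_\mu X+\frac{|v|^2-|X|^2}{4t}\Big)g^2d\mu. \tag{1}$$
A field that moves only $v$ needs no regularity in $w$ beyond measurability.

**Proof of Theorem 1.** Almost everywhere $Z$ has rank $N$. Let $v^\perp$ be the orthogonal projection of $v$ onto $\ker Z^\top$. The field $X=(v^\perp,0)$ preserves $f$ and has divergence $m-N$. By (1), Lemma 1 applies with $d=m-N$.

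In the coordinates $(w,v^\perp,f)$,
$$d\mu=\det(Z^\top Z)^{-1/2}\,e^{-|f-y|^2/T}\,df\,dv^\perp dw .$$
Let $S$ be the set where $|v^\perp|\le R/\eta$ and the $N$-th singular value of $Z$ is at least $\eta$. By integrability, $R^{-d}\mu_t(S^c)\to0$ as $\eta\to0$, uniformly in $t$. By Lemma 1, so does $\mathbb P(\theta_t\notin S)$ for large $t$.

The spectral theorem gives $\int|\nabla p_t|^2d\mu\le Ct^{-1}\int p_{t/2}^2\,d\mu\le CR^{-d-2}$. Let $\bar p_t(w,v^\perp)$ be the average of $p_t$ over $f\sim\mathcal N(y,\frac T2I)$. The Gaussian Poincaré inequality and the bound $\mu(S)\le C_\eta R^d$ yield
$$\int_S|p_t-\bar p_t|\,d\mu\le\mu(S)^{1/2}\Big(\frac{T}{2\eta^2}\int|\nabla p_t|^2d\mu\Big)^{1/2}\le C_\eta/R .$$
Under $\bar p_t\mu$ conditioned on $S$, the law of $f$ is exactly $\mathcal N(y,\frac T2I)$. Let $t\to\infty$, and then $\eta\to0$. $\square$

### 5.2 Proof of Theorem 2

Put $z_i=\sin w_i$ in case (A1) and $z_i=w_i$ in case (A2). Then $z$ ranges over a centered cube in $[-1,1]^m$, and the change of variables is bi-Lipschitz. As a function of its coordinate $z$, the feature vector $\sigma(wx)$ of one neuron is
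$$\varphi(z)=V\big(\pi(z)+\tau(z)\big),\qquad \pi(z)=(z^{\ell_1},\dots,z^{\ell_N})^\top,$$
where $V$ is invertible and $\tau(z)=O(z^{2N+1})$ is odd and analytic.

In case (A2), this is Taylor's formula together with the Vandermonde determinant. In case (A1), $\sin(\ell_nw)$ is an odd polynomial of exact degree $\ell_n$ in $\sin w$, so $V$ is triangular and $\tau=0$. In both cases, column $j$ of $V$ is a Taylor coefficient of $\varphi$, and is an odd polynomial in $x$ of exact degree $\ell_j$. So the first $k$ columns span $\mathcal P_k$.

Write $\langle v,\psi\rangle=\sum_iv_i\psi(z_i)$, and call $q(v)=\langle v,\pi\rangle$ the *moments* of $v$. We measure rank deficiency by
$$h_j(z)=\min_{r_1,\dots,r_{j-1}\in[0,1]}\ \max_i\Big|z_i\prod_{s<j}(z_i^2-r_s^2)\Big| .$$
These functions are Lipschitz, and $h_1=\max_i|z_i|$. The nodes $r_s$ may be taken in $[0,h_1]$, since lowering a larger node to $h_1$ decreases each factor in modulus. Scaling and multiplying minimizing polynomials gives
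$$h_j(sz)=s^{\ell_j}h_j(z)\ \ (0<s\le1),\qquad h_{j+1}\le h_1^2h_j,\qquad h_{i+j}\le h_ih_j. \tag{2}$$
For the last inequality, multiply the two polynomials and one further factor $z$.

Choose *pivots* $i_1,i_2,\dots$ in turn. With $P_j(z)=z\prod_{s<j}(z^2-z_{i_s}^2)$, let $i_j$ be the first index maximizing $|P_j(z_i)|$, and let $\lambda_j$ be the maximum. The pivots do not change when $z$ is scaled. Also $\lambda_1\ge\lambda_2\ge\cdots$ and $\lambda_j\ge h_j$.

**Lemma 2.** *Let $j\le N\le m$.*

*(a) If $\psi$ is odd and smooth on $[-1,1]$, then*
$$|\langle v,\psi\rangle|\le C_\psi\Big(\sum_{i\le j}|q_i(v)|+h_{j+1}|v|\Big).$$
*If $\psi=O(z^{2j+1})$, the sum may be multiplied by $h_1^2$. Here $C_\psi\le C\|\psi\|_{C^{2N+1}}$.*

*(b) $|q(v)|\le C(|Z^\top v|+h_{N+1}|v|)$. If $v$ has at most $j$ non-zero entries, the terms containing $|v|$ in (a) and (b) may be dropped.*

*(c) The distance from $f$ to the outputs of $j$-neuron networks is at most $Ch_{j+1}|v|$.*

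*(d) If $h_j>0$ and $u$ is supported on the first $j$ pivots, then $|u|\le Ch_j^{-1}\sum_{i\le j}|q_i(u)|$. In particular, these $j$ moments can be prescribed freely. Moreover $\lambda_j\le Ch_j$, and the $j$-th singular value of $Z$ is at least $h_j/C$.*

*In case (A2), the constants are uniform in $b\le b_0$.*

**Proof.** (a) Write $\psi(z)=z\tilde\psi(z^2)$. Then $\tilde\psi$ is smooth on $[0,1]$, with $\|\tilde\psi\|_{C^N}\le C\|\psi\|_{C^{2N+1}}$ [21]. Interpolate $\tilde\psi$ at the squares of $j$ nodes in $[0,h_1]$ that attain $h_{j+1}$. By Newton's formula, the interpolant has degree less than $j$ and bounded coefficients. The remainder is a bounded multiple of $\prod_{s\le j}(z^2-r_s^2)$. This proves the bound. If $\psi=O(z^{2j+1})$, the derivatives of $\tilde\psi$ of order less than $j$ are $O(h_1^2)$ on $[0,h_1^2]$, and so are the coefficients.

(b) We have $q(v)=V^{-1}Z^\top v-\langle v,\tau\rangle$. Apply (a) to $\tau$, and absorb the term $Cb^2|q(v)|$ by taking $b_0$ small. For sparse $v$, place the nodes at the values $|z_i|$ on its support, so that the remainder vanishes there.

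(c) We may assume $h_1>0$. Interpolate $\varphi$ as in (a), with the nodes perturbed to be distinct in $(0,h_1]$. By Lagrange's formula, the interpolant contributes a linear combination of $\varphi(r_1),\dots,\varphi(r_j)$. Let the perturbation tend to zero.

(d) We may assume $\lambda_j>0$. The matrix $(P_s(z_{i_r})/\lambda_s)_{s,r\le j}$ is triangular, with diagonal entries $\pm1$ and all entries in $[-1,1]$. Its inverse is therefore bounded. This gives $|u|\le C\max_s|\langle u,P_s\rangle|/\lambda_s$, and the first claim follows. Any odd monic polynomial of degree $\ell_j$ is a combination of the $P_s/\lambda_s$ with last coefficient $\lambda_j$, so $\lambda_j\le Ch_j$. Finally, (b) gives $|Z^\top u|\ge h_j|u|/C$ on a $j$-dimensional space. $\square$

**Lemma 3.** *Let $n_1,\dots,n_j\ge1$ be real numbers with sum at most $m$, where $j\le N$.*

*(a) $\prod_{i\le j}h_i^{-\gamma_i}$ is integrable on $[-1,1]^m$ if $0\le\gamma_i<n_i/\ell_i$ for all $i$.*

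*(b) $h_1^m\prod_{2\le i\le j}h_i^{-\gamma_i}$ is integrable if $0\le\gamma_i<n_i/(\ell_i-1)$ for all $i\ge2$.*

**Proof.** (a) For a monic polynomial $P$ of degree $\ell$, every point of $\{|P|\le\lambda\}$ lies within $\lambda^{1/\ell}$ of a root. So this set has length at most $2\ell\lambda^{1/\ell}$. Consequently $\int_{-1}^1|P|^{-\gamma}$ is bounded uniformly in $P$ for $0\le\gamma<1/\ell$.

By symmetry, assume that the pivots are $1,\dots,j$. By Lemma 2(d), we may replace $h_i$ by $\lambda_i\le1$. Every other coordinate lies in all the sets $\{|P_i|\le\lambda_i\}$. Integrating these coordinates out gives at most
$$C\min_i\lambda_i^{(m-j)/\ell_i}\le C\prod_i\lambda_i^{(n_i-1)/\ell_i}.$$
Now integrate $z_j,\dots,z_1$ in this order. The exponent of $\lambda_i=|P_i(z_i)|$ exceeds $-1/\ell_i$, so each integral is bounded.

(b) For $i\ge2$, the polynomial $P_i$ has the factors $z\pm z_1$, and at every $z$ one of them has modulus at least $h_1$. So $\{|P_i|\le\lambda\}$ has length at most $Ch_1^{-1}\lambda^{1/(\ell_i-1)}$. Repeat the argument. Each integration loses at most a factor $h_1^{-1}$. $\square$

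**Proof of Theorem 2.** By Lemma 2(d), $\det(Z^\top Z)^{-1/2}\le C\prod_{j\le N}h_j^{-1}$. Apply Lemma 3(a) with $n_j=\ell_j+1/N$. These numbers sum to $N^2+1\le m$. $\square$

## 6 Formal Proof of Negative Results

Until Section 6.4, assume $N\le m<N^2$, and put
$$k=\lfloor\sqrt m\rfloor+1,\qquad \alpha=\frac{m-(k-1)^2}{2k-1}\in[0,1),\qquad \kappa=k-1+\alpha .$$
Then $2\le k\le N$ and $\kappa\le\sqrt m$. In case (A2), the two propositions below require $b_0$ to be small in terms of $\varepsilon,\sigma,x,m$. We apply them with $\varepsilon$ depending only on $m<N^2$, so one $b_0(\sigma,x)$ suffices.

### 6.1 Transport of Non-Collapsed States (Step 2)

Let $\|g\|_t^2=\int g^2d\mu+Q_t(g)$ and $\Psi=1+|f|^2+|v|^2/t$. We first claim that
$$\int\Psi g^2d\mu\le C\|g\|_t^2. \tag{3}$$
Fix $w$, and choose orthonormal coordinates in which $f_j=\rho_jv_j$, where the $\rho_j$ are the singular values of $Z$. If $\rho_j\le1/R$, then $f_j^2\le|v|^2/t$. Otherwise, integration by parts in $v_j$ gives
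$$\int(f_j-y_j)^2g^2e^{-U}dv\le\int\big(Tg^2+T^2t|\nabla g|^2\big)e^{-U}dv .$$
Summing over $j$ and integrating over $w$ proves (3).

Define the *size* of a family of sets $S=S_t$ as
$$\limsup_{t\to\infty}\ \sup_{g\ne0}\ \|g\|_t^{-2}\int_Sg^2d\mu .$$
Size is subadditive, and we bound it by transport. Suppose that maps $\Phi_s:S\to\Theta$, for $s\in[s_0,1]$, satisfy $\Phi_1=\mathrm{id}$ and $|\partial_s\Phi_s|\le\nu$. Suppose also that $\int_SF\circ\Phi_s\,d\mu\le\Lambda_s\int_{\Phi_s(S)}F\,d\mu$ for all $F\ge0$, with $\Lambda_s\le\Lambda$. Integrating $\nabla g$ along the paths gives
$$\int_Sg^2d\mu\le2\Lambda_{s_0}\int_{\Phi_{s_0}(S)}g^2d\mu+\Lambda\frac{\nu^2}{t}\|g\|_t^2. \tag{4}$$

**Proposition 1.** *Let $\varepsilon>0$. For every $\eta>0$, the family $\{\max(h_1,Rh_{k+1})>\eta\}$ has size at most $\varepsilon$.*

**Proof.** Choose $K_1$ with $4/K_1^2\le\varepsilon/5$. Then $\{|v|>K_1R\}$ has size at most $\varepsilon/5$. By (3), so does $\{|f|>K_2\}$ for large $K_2$. From now on, assume $|v|\le K_1R$ and $|f|\le K_2$. We treat three cases, each split into finitely many pieces according to the pivots.

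**Case 1: $Rh_N>K_3$.** Set $\Phi_s(v,z)=(v+u,sz)$, where $u$ is supported on the first $N$ pivots and chosen to keep $f$ fixed. With $D_s=\operatorname{diag}(s^{-\ell_j})$ and $\tau_s(z)=D_s\tau(sz)$, the condition on $u$ reads
$$q(u)+\langle u,\tau_s\rangle=(D_s-I)V^{-1}f+\langle v,\tau_1-\tau_s\rangle, \tag{5}$$
where all pairings are taken at $z$.

The functions $\tau_s$ and $\partial_s\tau_s$ are $O(z^{2N+1})$ and smooth, uniformly in $s\in(0,1]$. By Lemma 2, the left side of (5) equals $H_sq(u)$, where $H_s=I+O(b^2)$ and $\partial_sH_s=O(1)$. The right side and its $s$-derivative are bounded by $C_{s_0}|f|+Ch_{N+1}|v|$. Lemma 2(d) and (2) then give
$$|\partial_su|\le(C_{s_0}K_2/K_3+Cb^2K_1)R .$$
In case (A1), $H_s=I$ and the term $Cb^2K_1$ is absent.

The map $\Phi_s$ is injective, with Jacobian $s^{m-N^2}\det H_1/\det H_s$ in the variables $(v,z)$. Since it preserves $U$ and $m<N^2$, we may take $\Lambda_s=Cs$. By (4), the size is at most
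$$Cs_0+C(C_{s_0}K_2/K_3+b^2K_1)^2,$$
again without $b^2K_1$ in case (A1). Here $C$ is independent of $y$, $T$, $s_0$ and the $K_i$, and also of $b$ in case (A2). Choose $b_0$ small, then $s_0$ small, then $K_3$ large. The size becomes at most $\varepsilon/5$.

In the remaining cases $Rh_N\le K_3$, so $h_{N+1}|v|\le K_1K_3$. By Lemma 2(a) and (b),
$$|\langle v,\psi\rangle|\le C\|\psi\|_{C^{2N+1}}\quad\text{for every odd smooth }\psi. \tag{6}$$
Constants may now depend on $y$, $T$, $K_1$, $K_2$ and $K_3$.

**Case 2: $Rh_N\le K_3$ and $Rh_k>K_4$.** Set $\Phi_s(v,z)=(v+u,sz)$, where $u$ is supported on the first $k$ pivots and
$$q_j(u)=(s^{-\ell_j}-1)q_j(v)\qquad(j\le k).$$
At the new positions $sz$, the output of $v$ is bounded by (6). There the first $k$ moments of $u$ are $(1-s^{\ell_j})q_j(v)$, so the output of $u$ is bounded by Lemma 2(a). Hence $U\circ\Phi_s\le C$, uniformly in $s\in(0,1]$.

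The map is injective with Jacobian $s^{m-k^2}$. Since $U\ge0$ and $m<k^2$, we may take $\Lambda_s=Cs$. Also $\nu\le C_{s_0}R/K_4+C$. Choose $s_0$ small and then $K_4$ large. By (4), the size is at most $\varepsilon/5$.

**Case 3: $Rh_N\le K_3$ and $h_1>\eta'$, for a given $\eta'\in(0,1)$.** Divide $[\eta'/2,\eta']$ into $m+1$ equal intervals. One of them has no $|z_i|$ in its interior. Let $I$ be the set of neurons with $|z_i|$ above this gap. It contains the first pivot $p$.

Split further according to the gap, the set $I$ and the signs of the $z_i$. By the symmetry $(v_i,z_i)\mapsto(-v_i,-z_i)$, assume $z_i>0$ on $I$. Define $\Phi_s$ by
$$z_i\mapsto z_i-(1-s)z_p\quad(i\in I),\qquad v_p\mapsto v_p+(s^{-1}-1)\sum_{i\in I}v_i .$$
This linear map has determinant one and stays in $\Theta$.

Apply (6) to odd extensions of functions cut off smoothly within the gap. It shows that $\sum_Iv_i$ and $\sum_Iv_i\varphi(z_i-c)$ are bounded, uniformly in $c\in[0,z_p]$. Taking $c=0$ shows that the output of the neurons outside $I$ is bounded too. The change in $v_p$ adds the output $(s^{-1}-1)\varphi(sz_p)\sum_Iv_i$, which is bounded because $\varphi(0)=0$. So $\Lambda_s=C$ uniformly in $s$, and $\nu\le C_{s_0}$.

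On $\Phi_s(S)$, the $p$-th hidden coordinate lies in $(s\eta',s]$. The images for $s_0=\eta',\dots,(\eta')^L$ are therefore disjoint. Averaging (4) over these values bounds the size by $C/L$. Since $L$ is arbitrary, the size is zero.

Outside the five sets considered, $h_1\le\eta'$ and $Rh_{k+1}\le(\eta')^2K_4$ by (2). Both are at most $\eta$ if $\eta'$ is small. $\square$

### 6.2 The Spectral Inequality (Step 3)

**Proposition 2.** *Let $\varepsilon>0$. For all large $t$ and all $g\in C_c^1(\Theta)$, we have $Q_t(g)\ge(m-\kappa-\varepsilon)\int g^2d\mu$.*

**Proof.** Fix a large $L$ and a small $\eta$. Constants in this proof do not depend on them. We build two fields on the set $\{\max(h_1,Rh_{k+1})\le2\eta\}$. On this set $|q(v)|\le C\Psi^{1/2}$, by Lemma 2(b).

*Where $Rh_{k-1}\ge L$.* Let $u$ be supported on the first $k-1$ pivots, with $q_j(u)=(1-\ell_j/\ell_k)q_j(v)$ for $j<k$. Then $|u|\le CR\Psi^{1/2}/L$. Let $\xi$ be the field
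$$\dot v=v-u,\qquad \dot z=-z/\ell_k .$$
Its divergence in the variables $(v,z)$ is
$$m-\sum_{j<k}\Big(1-\frac{\ell_j}{\ell_k}\Big)-\frac m{\ell_k}=m-\kappa .$$
Passing to the variables $(v,w)$ changes this by $O(\eta^2)$.

The derivative of $f$ along $\xi$ is $\langle v,\varphi-z\varphi'/\ell_k\rangle-\langle u,\varphi\rangle$. The terms of degree below $\ell_k$ cancel by the choice of $u$, and the first pairing has no term of degree $\ell_k$. Lemma 2(a) bounds what is left by $C(h_1^2|q(v)|+h_{k+1}|v|)\le C\eta\Psi^{1/2}$. Hence
$$\operatorname{div}_\mu\xi\ge m-\kappa-C\eta\Psi .$$

*Where $Rh_{k-1}\le L^2$.* Here $Rh_k\le4\eta^2L^2$. Let $\Pi$ be the orthogonal projection onto $\{q_1=\dots=q_{k-1}=0\}$, and let $\xi'=(\Pi v,0)$. Lemma 2(a) gives $|Z^\top\Pi v|\le Ch_k|v|$. Since $\operatorname{tr}\Pi\ge m-k+1\ge m-\kappa$,
$$\operatorname{div}_\mu\xi'\ge m-\kappa-C\eta^2L^2\Psi .$$

*Gluing.* Let $\chi$ rise from 0 to 1, linearly in $\log(Rh_{k-1})$, as $Rh_{k-1}$ goes from $L$ to $L^2$. Let $\omega$ fall linearly from 1 to 0 as $\max(h_1,Rh_{k+1})$ goes from $\eta$ to $2\eta$. Both are constant outside these ranges. Put
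$$X=\omega\big(\chi\xi+(1-\chi)\xi'\big).$$
By (2), the derivative of $\chi$ along $\xi$ is at most $1/\log L$ in modulus, and that of $\omega$ is non-negative. Also $|X|^2\le|v|^2+Ct\Psi/L+C$.

The field $X$ moves $z$ only inward along rays, and the pivots are constant on rays. So the integration by parts in (1) is valid in polar coordinates for $z$. Together with (3), it gives
$$Q_t(g)\ge(m-\kappa)\int_{\{\omega=1\}}g^2d\mu-C\Big(\frac1{\log L}+\eta+\eta^2L^2+\frac1t\Big)\|g\|_t^2 .$$
Given $\varepsilon'>0$, choose $L$ large and then $\eta$ small. Apply Proposition 1 to $\{\omega<1\}$ with tolerance $\varepsilon'/(2m)$. For large $t$, we obtain $Q_t(g)\ge(m-\kappa)\int g^2d\mu-\varepsilon'\|g\|_t^2$. Rearranging, with $\varepsilon'=\varepsilon/(m+1)$, proves the claim. $\square$

### 6.3 Proof of Theorems 3 and 4

We have $|f-y|^2\ge|f|^2/2-|y|^2$. A Gaussian integral in $v$ and Lemma 2(d) therefore give, for any Borel set $W$ of hidden weights,
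$$\mu_t(\mathbb R^m\times W)\le CR^m\,\mathcal I(W),\qquad \mathcal I(W):=\int_W\prod_{j\le N}(1+Rh_j)^{-1}dw. \tag{7}$$
By Lemma 1 and Proposition 2,
$$\mathbb P(w_t\in W)^2\le CR^{\kappa+\varepsilon}\,\mathcal I(W). \tag{8}$$
Lemma 1 also shows that, for each $\delta>0$, the bounds
$$|v_t|\le R^{1+\delta/2},\qquad |f(\theta_t)|\le R^{\delta/2} \tag{9}$$
fail with probability decaying faster than any power of $t$.

**Proof of Theorem 3.** Let $W_1=\{h_1\ge R^{-\delta}\}$ and $W_2=\{Rh_k\ge R^\delta\}$. We show that both satisfy $\mathcal I(W_i)\le CR^{-\kappa-\delta'}$, for some $\delta,\delta'>0$ depending only on $m$. We use $(1+r)^{-1}\le r^{-\gamma}$ for $\gamma\in[0,1]$.

For $W_1$, apply Lemma 3(b) with
$$n_1=1,\qquad n_j=\ell_j-1\ \ (1<j<k),\qquad n_k=m-(k-1)^2+k-2\ge1 .$$
These sum to $m$, and $n_k/(\ell_k-1)>\alpha$. So we may fix an admissible $\gamma_k\in(\alpha,1)$, and take $\gamma_2,\dots,\gamma_{k-1}$ so close to 1 that $\Gamma=1+\sum_{j=2}^k\gamma_j$ exceeds $\kappa$. Then $\mathcal I(W_1)\le CR^{-\Gamma+(m+1)\delta}$, which suffices for small $\delta$.

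On $W_2$, we have $(1+Rh_k)^{-1}\le R^{-\delta(1-\gamma_k)}(Rh_k)^{-\gamma_k}$ for any $\gamma_k\in[0,1]$. Apply Lemma 3(a) with $n_j=\ell_j$ for $j<k$ and $n_k=m-(k-1)^2$. Take $\gamma_j$ just below 1 for $j<k$, and $\gamma_k$ just below $\alpha$. If $\alpha=0$, take $\gamma_k=0$ and omit level $k$ from the lemma. The resulting decay exponent is arbitrarily close to $\kappa+\delta(1-\alpha)>\kappa$.

By (8) with $\varepsilon<\delta'$, we get $\mathbb P(w_t\in W_1\cup W_2)\to0$. In particular, $w_t\to0$ in probability. Outside these sets, $Rh_{k+1}\le R^{-\delta}$ by (2). Apply Lemma 2(a) and (b) to $\varphi$ minus its first $k$ terms. On the event (9), this gives
$$\operatorname{dist}(f,\mathcal P_k)\le C\big(h_1^2|f|+h_{k+1}|v|\big)\le CR^{-\delta/2}.\qquad\square$$

**Proof of Theorem 4.** If $J\ge N$, then $E^*_J=0$ and there is nothing to prove. So assume $J<N$, which forces $m<N^2$. The choice of $J$ gives $(J-\sqrt m)^2\ge26J$. Hence $(m+J^2)/(2J)\ge\sqrt m+13\ge\kappa+13$.

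Let $W=\{h_{J+1}\ge R^{-1-\delta}\}$ and $H=h_1\cdots h_J$. Pairing $h_j$ with $h_{J+1-j}$ in (2) gives
$$H\ge h_{J+1}^{J/2}\ge R^{-(1+\delta)J/2}\quad\text{on }W. \tag{10}$$
Put $\gamma=(m-J)/J^2\in(0,1)$. By Lemma 3(a) with $n_j=1+\gamma\ell_j$, the function $H^{-\gamma}$ is integrable. Therefore
$$\mathcal I(W)\le\int_W\frac{dw}{R^JH}\le CR^{-J+(1+\delta)(1-\gamma)J/2}\le CR^{-\kappa-12.5+\delta J/2}.$$
Take $\varepsilon+\delta J/2\le0.1$. Then (8) gives $\mathbb P(w_t\in W)\le Ct^{-3.1}$.

This bound is summable along $t_i=i^{1/3}$. Write $R=\sqrt{t_i}$, so that $t_{i+1}-t_i\le R^{-4}$. By Borel–Cantelli, almost surely the following hold for all large $i$:

- at time $t_i$, we have $h_{J+1}<R^{-1-\delta}$ and $|v|\le R^{1+\delta/2}$;
- the driving Brownian motion oscillates by at most $R^{-3/2}$ on $[t_i,t_{i+1}]$.

The drift of $v$ is $O(1+|v|)$, so $|v|\le2R^{1+\delta/2}$ throughout this interval. The drift of $w$ is $O(1+|v|^2)$, and reflection in an interval does not increase oscillation. Hence $w$ moves by $O(R^{-3/2})$.

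Since $h_{J+1}$ is Lipschitz, $h_{J+1}|v|\le CR^{-\delta/2}$ throughout the interval. By Lemma 2(c), the distance from $f(\theta_t)$ to the outputs of $J$-neuron networks tends to zero. $\square$

### 6.4 Proof of Theorem 5

Put $z_i=aw_i$. Then $f=V(a)q(v)$, where
$$V(a)_{nj}=c_j\big(\tanh(ax_n)/a\big)^{\ell_j},$$
extended continuously to $a=0$. This matrix is invertible for every $a\in[-1,1]$. So Lemma 2, (3) and (7) hold with $\tau=0$ and hidden weights $(a,w)$. In particular, $Z$ has full rank almost everywhere, and there are no bad basins. We may assume $N>30$, since otherwise $E_{30}^*=0$.

On $\{|f|\le K_2\}$, all $N$ moments are bounded. Use the map from Case 2 of Proposition 1, but realize $z\mapsto sz$ by $a\mapsto sa$. The output stays bounded as before, and the Jacobian is now $s^{1-k^2}$.

- With $k=2$, the size of $\{|f|\le K_2,\ Rh_2>K_4\}$ tends to zero as $K_4\to\infty$.
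- With $k=1$, the Jacobian is 1. The images of $\{|f|\le K_2,\ h_1>\eta'\}$ at $s=(\eta')^j$ are disjoint, so this family has size zero, as in Case 3.

Since $h_3\le h_1^2h_2$, and $K_2$ can be taken arbitrarily large, the family $\{Rh_3>\eta\}$ has size zero for every $\eta>0$.

Let $\Pi$ project onto $\{q_1=q_2=0\}$. Apply (1) to the field that equals $(\Pi v,0)$ on $\{Rh_3\le\eta\}$ and zero elsewhere. On that set, its $\mu$-divergence is at least $m-2-C\eta\Psi$. As in Proposition 2, Lemma 1 applies with $d=m-2-\varepsilon$ for any small $\varepsilon>0$.

Take $J=30$ and $W=\{h_{31}\ge R^{-1-\delta}\}$. By (7) and (10),
$$\mathbb P\big((a_t,w_t)\in W\big)^2\le CR^{2+\varepsilon-15(1-\delta)}.$$
For small $\varepsilon$ and $\delta$, the probability is $O(t^{-3.1})$. The Borel–Cantelli argument in the proof of Theorem 4 now gives the almost sure bound.

Finally, the moments of a 30-neuron network satisfy a linear recurrence of order 30 with characteristic roots $z_i^2\in[0,1]$. Its output thus lies in a closed set that is smoothly parametrized by $a$, the 30 roots and the first 30 moments. If $N\ge62$, this set has measure zero. $\square$

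## 7 Conclusions

For the networks studied here, width $N$ makes the rank-deficient set null, and this removes bad basins. That set continues to attract noisy gradient descent at every width from $N$ to $N^2-1$, and it stops doing so above $N^2$. Below the threshold, only about the square root of the width is put to use. Hence the results of [1] cannot be strengthened to a long-run guarantee for noisy gradient descent without quadratic width, nor without a condition on the earlier layers.

We have not decided whether the data are fitted for $(N-1)^2\le m\le N^2$. The negative results assume scalar inputs and bounded hidden weights. They concern the limit $t\to\infty$ at fixed temperature, and we give no bound on when the collapse begins. They say nothing about noiseless gradient descent or cooling schedules.

## References

1. D. Li, T. Ding, R. Sun. On the benefit of width for neural networks: disappearance of basins. arXiv:1812.11039.
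2. L. Venturi, A. S. Bandeira, J. Bruna. Spurious valleys in two-layer neural network optimization landscapes. arXiv:1802.06384.
3. Q. Nguyen. On connected sublevel sets in deep learning. arXiv:1901.07417.
4. T. Ding, D. Li, R. Sun. Sub-optimal local minima exist for neural networks with almost all non-linear activations. arXiv:1911.01413.
5. T. Ding, D. Li, R. Sun. A geometric characterization of the stationary plateau for two-layer neural networks. arXiv:2606.04327.
6. K. Hu, Z. Ren, D. Šiška, Ł. Szpruch. Mean-field Langevin dynamics and energy landscape of neural networks. arXiv:1905.07769.
7. N. Oberweis, S. Cayci. Convergence of stochastic gradient Langevin dynamics in the lazy training regime. arXiv:2510.21245.
8. M. Tsipory, O. Gaash, I. Harel, N. Srebro, D. Soudry. Global convergence in deep networks via the second law of thermodynamics. arXiv:2610.24775.
9. M. Fornasier, L. Sun, R. Ward. Large-time analysis of the Langevin dynamics for energies fulfilling Polyak–Łojasiewicz conditions. arXiv:2510.24925.
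10. F. Chen, D. Kunin, A. Yamamura, S. Ganguli. Stochastic collapse: how gradient noise attracts SGD dynamics towards simpler subnetworks. arXiv:2306.04251.
11. S. Liang, T. Jacobs, G. Montúfar. Implicit bias of SGD in multivariate ReLU networks: effective width collapse. arXiv:2607.03613.
12. Z. Li, T. Wang, S. Arora. What happens after SGD reaches zero loss? A mathematical framework. ICLR, 2022.
13. M. Larsson. Langevin dynamics along the zero set of real-analytic potentials. arXiv:2608.09840.
14. Y. Wang, L. Zhu. Non-convex optimization in singular loss landscapes: selection of minimizers and simulated annealing. arXiv:2612.04186.
15. V. Portilheiro, S. Liebana, A. Saxe, P. Orbanz. Renormalized entropy from symmetries: simplicity bias and neural heat death. arXiv:2611.27889.
16. M. Aoyagi, S. Watanabe. Resolution of singularities and the generalization error with Bayesian estimation for layered neural network. IEICE Trans. J88-D-II, 2005.
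17. M. Escobedo, O. Kavian. Variational problems related to self-similar solutions of the heat equation. Nonlinear Anal. 11, 1987.
18. D. Krejčiřík, E. Zuazua. The Hardy inequality and the heat equation in twisted tubes. J. Math. Pures Appl. 94, 2010.
19. H. Tanaka. Stochastic differential equations with reflecting boundary condition in convex regions. Hiroshima Math. J. 9, 1979.
20. M. Fukushima, Y. Oshima, M. Takeda. *Dirichlet Forms and Symmetric Markov Processes.* De Gruyter, 2nd ed., 2011.
21. H. Whitney. Differentiable even functions. Duke Math. J. 10, 1943.
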